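# Recovering rainfall amounts from wet and dry days in a seasonal hidden Markov model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the seasonal hidden Markov model of Touron (2017), rainfall amounts are mixtures of exponential distributions with a periodic scale, and amounts below the resolution of the gauge are recorded as zero. We ask what can be learned about the amounts when only the sequence of wet and dry days is observed. We show that, for almost every parameter, the law of this binary sequence determines the whole model as soon as the period exceeds the number of emission parameters of one state. This fails when the period is smaller than that number. For longer periods, the mean and the first two autocovariances of the sequence determine the law of the rainfall process, even if the transition matrix is singular. The proofs use Ax's transcendence theorem. We also obtain the exact order of the smallest eigenvalue of the Fisher information as the threshold tends to zero.

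## 1 Introduction

### 1.1 Context and motivation

Classical rainfall generators have one component for the occurrence of rain and another for the amounts (Katz, 1977; Richardson, 1981). The first says nothing about the second.

Touron (2017) proposed a hidden Markov model (HMM) in which the season acts only on the scale of the amounts. He rounded the amounts down to the resolution of the gauge, and noticed that the frequency of wet days then became seasonal too. Thus the amounts leave a trace in the occurrence process. We ask the converse question: *how much of the law of the amounts can be recovered from this trace?*

Without a threshold, the occurrence process does not depend on the law of the positive amounts. Without seasonality, it depends on this law through one number per state. We shall see that when both are present, it generically determines every parameter.

### 1.2 Identifiability of hidden Markov models

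An HMM with an invertible transition matrix is identifiable if its emission distributions are linearly independent (Gassiat et al., 2016), or merely distinct (Alexandrovich et al., 2016). See Allman et al. (2009) for generic results, and Pham et al. (2026) for parametric results without invertibility. For seasonal models, Touron (2017, 2018) assumes invertibility and linear independence on each day. The latter is impossible for binary observations with more than two states. Zero-inflated models are also treated by Ailliot and Pène (2015) and du Roy de Chaumaray et al. (2020), whose proofs use the observed positive values.

When applied to wet and dry days, such methods give at best the probability of rain in each state on each day. The main difficulty is to recover the amounts from these finitely many numbers.

### 1.3 Identification from finitely many design points

The season plays the role of a covariate. Covariates are known to identify mixed proportional hazards models (Elbers and Ridder, 1982), including with interval censoring when their support contains an open set (Brinch, 2011). Continuous covariates also identify mixtures of binary regressions (Auder et al., 2021). Our covariate takes finitely many values.

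For an analytic response with $P$ parameters, $P+1$ *generic* design points separate a given parameter from all those that can be distinguished from it, and $2P+1$ separate all distinguishable pairs (Sontag, 1996, 2002; Alberti et al., 2026). Sontag (2026) allows $P$ of the $P+1$ points to be prescribed, under a Jacobian condition at every competing parameter, but the last point must still be generic. Here all the points are prescribed, since they are the equally spaced days of the year.

### 1.4 Our contribution

We prove that $P+1$ prescribed days suffice, at almost every parameter, for the sums of exponentials arising in this model (Proposition 1). The tool is the theorem of Ax (1971). Our use of differentials comes from his proof, and dimension counts for exponential sums are familiar from Zilber (2002). Améndola and Rodriguez (2026) have applied Ax's theorem to the modes of Gaussian mixtures.

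In Section 2 we deduce the period above which occurrences identify the model (Theorem 1) and an identification result with no rank assumption (Theorem 2). We then compute the statistical cost of a small threshold (Theorem 3). Section 3 applies these results to the daily generator, and Section 4 lists what remains open.

## 2 Model

### 2.1 Model description

Fix integers $K\ge1$, $M\ge2$, $d\ge1$ and a period $T$. Put $r=M-1$. A *day* is an element of $\mathbb Z/T\mathbb Z$.

Let $(X_t)_{t\in\mathbb Z}$ be a stationary Markov chain on $\{1,\dots,K\}$, with transition matrix $\mathbf Q$ and marginal law $\pi$, written as a row vector. Given the chain, the amounts $Y_t$ are independent, and the law of $Y_t$ in state $k$ is

$$\nu_{k,t}=p_{k1}\delta_0+\sum_{m=2}^Mp_{km}\,\mathcal E\!\left(\frac{\lambda_{km}}{s_k(t)}\right),\qquad s_k(t)=1+Z(t)\beta_k .$$

Here $\mathcal E(\lambda)$ is the exponential law with rate $\lambda$, and $Z(t)$ is the row vector with entries $\cos(2\pi lt/T)$ and $\sin(2\pi lt/T)$ for $1\le l\le d$. We require $\lambda_{km}>0$ and $s_k(t)>0$ on every day.

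Write $\theta_Y=(\mathbf p,\boldsymbol\Lambda,\boldsymbol\beta)$ and $\theta=(\mathbf Q,\theta_Y)$. If $\mathbf Q$ has several stationary laws, any of them is allowed. Each state has $2(r+d)$ free emission parameters. "Almost every" refers to Lebesgue measure in the free coordinates. A *relabelling* permutes the states, and the exponential components within each state.

For a known threshold $h>0$, we observe only $O_t=\mathbf 1\{Y_t\ge h\}$. This is a binary seasonal HMM, with

$$w_k(t):=\mathbb P(O_t=1\mid X_t=k)=\sum_{m=2}^Mp_{km}\exp\left(-\frac{h\lambda_{km}}{s_k(t)}\right).\tag{1}$$

### 2.2 Identifiability and consistency

**Theorem 1.** *Let $K\ge1$ and $h>0$.*

1. *If $T>2(r+d)$, then for almost every $\theta^*$, any parameter that gives $(O_t)$ the same law as $\theta^*$ is a relabelling of $\theta^*$.*
2. *If $T<2(r+d)$, then almost every $\theta^*$ lies on a nonconstant curve along which the law of $(O_t)$ does not change.*

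**Corollary.** *Let $\theta^*$ satisfy the conclusion of part 1. Let $\Theta\ni\theta^*$ be a compact set of parameters on which all entries of $\mathbf Q$ and $\mathbf p$ are positive. The maximum likelihood estimator over $\Theta$ based on $O_1,\dots,O_{JT}$ converges almost surely to $\theta^*$, up to relabelling, as $J\to\infty$.*

The second theorem uses only three periodic curves:

$$\mu_0(t)=\mathbb E[O_t],\qquad \mu_1(t)=\mathbb E[O_tO_{t+1}],\qquad \mu_2(t)=\mathbb E[O_tO_{t+2}].$$

**Theorem 2.** *Assume $T>2K(r+d)$ and $T\ge K^2+2$. Let $\mathbf Q^*$ be any irreducible transition matrix. For almost every $\theta_Y^*$, the parameters with the same curves $\mu_0,\mu_1,\mu_2$ as $\theta^*$ are, up to relabelling, exactly those of the form*

$$\boldsymbol\Lambda=\boldsymbol\Lambda^*,\quad\boldsymbol\beta=\boldsymbol\beta^*,\quad\mathbf Q=\mathbf Q^*\mathbf D,\quad\pi=\pi^*\mathbf D,\quad p_{km}=p^*_{km}/\mathbf D_{kk}\ \ (m\ge2),\tag{2}$$

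*where $\mathbf D$ is diagonal, $\mathbf D_{kk}\ge1-p^*_{k1}$ and $\mathbf Q^*(\mathbf D-\mathbf I)\mathbf Q^*=0$. All these parameters give the same law to the whole process $(Y_t)$. If $\mathbf Q^*$ is invertible, then $\mu_0$ and $\mu_1$ alone determine $\theta^*$ up to relabelling.*

**Comments.** In the setting of Theorem 2, the three curves identify exactly what the full record of amounts identifies. In both cases, the parameter is identifiable if and only if $\mathbf Q^*\mathbf E\mathbf Q^*\ne0$ for every nonzero diagonal matrix $\mathbf E$. In both theorems, only the true parameter is generic. The competing parameter is arbitrary.

#### 2.2.1 Trigonometric polynomials

Let $\mathcal T_d$ be the space of real trigonometric polynomials with period $T$ and degree at most $d$. A nonzero real or complex trigonometric polynomial of degree at most $d$ vanishes on at most $2d$ days. Hence $\mathcal T_d$ interpolates arbitrary values on any set of at most $2d+1$ days.

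If $f\in\mathcal T_d$ vanishes on no day, the differential of $(\gamma,f)\mapsto\gamma-1/f\in\mathbb R^T$ is $(a,g)\mapsto a+g/f^2$. We denote its image by

$$\mathcal L_f=\{a+g/f^2:\ a\in\mathbb R,\ g\in\mathcal T_d\}.$$

**Lemma 1.** *Let $T\ge2d+3$.*

1. *For any set $S$ of $2d+2$ days and almost every $f$, the map $(a,g)\mapsto(a+g/f^2)|_S$ is invertible.*
2. *If $v\in\mathcal L_f$ for all $f$ in a nonempty open set, then $v$ is constant.*
3. *For almost every $f$, the equality $\tilde\gamma-1/\tilde f=\gamma-1/f$ on all days, with $\tilde f\in\mathcal T_d$, implies $(\tilde\gamma,\tilde f)=(\gamma,f)$.*

*Proof.* Let $S$ be a set of at most $2d+3$ days. For $\ell\in\mathbb R^S$, define the quadratic form $q_\ell(f)=\sum_{t\in S}\ell(t)f(t)^2$ on $\mathcal T_d$. The squares of elements of $\mathcal T_d$ span $\mathcal T_{2d}$, and $|S|\le4d+1$. Therefore $\ell\mapsto q_\ell$ is injective.

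(1) Choose $\ell\ne0$ orthogonal to $\mathcal T_d|_S$. For almost every $f$ we have $q_\ell(f)\ne0$. The equation $af^2+g=0$ on $S$ then gives $a=0$, and hence $g=0$.

(2) Let $S_0$ be any set of $2d+2$ days, and obtain $S$ by adding one day. Choose a basis $\ell_1,\ell_2$ of the orthogonal complement of $\mathcal T_d|_S$, with $\ell_1$ supported in $S_0$. By interpolation, the support of $\ell_1$ is exactly $S_0$.

We claim that the polynomials $q_{\ell_1}$ and $q_{\ell_2}$ are coprime. They are linearly independent. The form $q_{\ell_1}$ is a nondegenerate form in $2d+2$ variables restricted to a hyperplane, so its rank is at least $2d$. If $d\ge2$, it is therefore irreducible, and the claim follows. If $d=1$, write $f=c+a\cos(2\pi\cdot/T)+b\sin(2\pi\cdot/T)$. The two forms belong to the span of $a^2-b^2$ and $ab$, hence generate it, and the claim follows again.

If $v=a+g/f^2$, then $q_{v\ell_i}(f)=a\,q_{\ell_i}(f)$ for $i=1,2$. Thus $q_{v\ell_1}q_{\ell_2}=q_{v\ell_2}q_{\ell_1}$ on an open set, hence identically. By coprimality, $q_{v\ell_1}$ is a constant multiple of $q_{\ell_1}$. Injectivity shows that $v$ is constant on $S_0$, which was arbitrary.

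(3) Suppose that $c=\tilde\gamma-\gamma\ne0$. Then $(1+cf)(1-c\tilde f)=1$ on all days. In the complex projective space $\mathbb P(\mathcal T_d\otimes\mathbb C)$, of dimension $2d$, consider

$$\mathcal Y=\{[F]:\ FG\text{ is constant on the days for some nonzero }G\in\mathcal T_d\otimes\mathbb C\}.$$

This is the projection of a projective variety, so it is Zariski closed. If $[F]\in\mathcal Y$ and $F(1)=0$, then $FG=0$ on all days, so $F$ vanishes on at least $T-2d\ge3$ days. Evaluations at three days are linearly independent. Hence the hyperplane section $\mathcal Y\cap\{F(1)=0\}$ has dimension at most $2d-3$, and is empty if $d=1$. It follows that $\dim\mathcal Y\le2d-2$.

The set $\{F+b:[F]\in\mathcal Y,\ b\in\mathbb C\}$ therefore lies in a proper algebraic subset of $\mathbb C^{2d+1}$. Its real points form a null set, and it contains $f=(1+cf)/c-1/c$. ∎

#### 2.2.2 Sums of exponentials

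Put $n=Kr$ and $P=2K(r+d)$. Index the pairs $(k,m)$ with $m\ge2$ by $j\in\{1,\dots,n\}$, and let $k(j)$ be the state of $j$. Let $\eta=(\gamma,\lambda,\beta)$ range over the convex open set $H\subset\mathbb R^P$ defined by $\gamma\in\mathbb R^n$, $\lambda_j>0$ and $s_k(t)>0$. Define

$$f_j=\frac{s_{k(j)}}{\lambda_j},\qquad z_{jt}=\gamma_j-\frac1{f_j(t)},\qquad y_{jt}=e^{z_{jt}},\qquad\Phi(\eta)=\Big(\sum_{j=1}^ny_{jt}\Big)_{1\le t\le T}.$$

**Proposition 1.** *If $T>P$, then for almost every $\eta\in H$, any $\tilde\eta\in H$ with $\Phi(\tilde\eta)=\Phi(\eta)$ is a relabelling of $\eta$. This remains true if the weights $e^{\tilde\gamma_j}$ are allowed to vanish.*

For a family of analytic functions, $\operatorname{td}$ denotes the transcendence degree over $\mathbb R$ of the field they generate. For rational functions, it equals the generic rank of their Jacobian matrix. We use the following case of Theorem 3 of Ax (1971).

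**Ax's theorem.** *Let $v_1,\dots,v_N$ be real analytic functions on a connected open subset of $\mathbb R^P$, linearly independent over $\mathbb Q$ modulo constants. Then*

$$\operatorname{td}(v_1,\dots,v_N,e^{v_1},\dots,e^{v_N})\ge N+\operatorname{rank}(Dv),$$

*where $\operatorname{rank}(Dv)$ is the generic rank of the Jacobian matrix.*

**Lemma 2.**

1. *The $nT$ functions $z_{jt}$ are linearly independent over $\mathbb Q$ modulo constants, and the $y_{jt}$ are algebraically independent over $\mathbb R$.*
2. *If $T\ge2d+3$, then $\operatorname{td}(z_{jt}:1\le j\le n,\ t\in S)\ge\min(|S|,P)$ for every set $S$ of days.*

*Proof.* (1) If $\sum q_{jt}z_{jt}$ is constant, differentiation in $\lambda_j$ gives $\sum_tq_{jt}/(1+Z(t)\beta_{k(j)})=0$. The vectors $Z(t)$ are distinct and nonzero, so the terms have distinct polar hyperplanes. Thus $q=0$. Since $\operatorname{td}(z)=\operatorname{rank}(Dz)$, Ax's theorem gives $\operatorname{td}(y)=nT$.

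(2) The map $\eta\mapsto(\gamma_1,f_1)$ is a submersion. By Lemma 1(1), any $2d+2$ of the $z_{1t}$ are algebraically independent, which settles the case $|S|\le2d+2$. The map $\eta\mapsto(\gamma_j,f_j)_{j\le n}$ is an immersion, because $1/\lambda_j$ is the constant coefficient of $f_j$. By the same lemma, the transcendence degree is $P$ when $|S|\ge2d+2$. ∎

*Proof of Proposition 1.* Note that $T>P\ge2d+2$.

We may assume that the competing weights are positive. Indeed, if some vanish, we can duplicate states or components with positive weights and share their weights among the copies. This gives a competitor in $H$ in which two of the $\tilde f_j$ coincide. For almost every $\eta$, such a competitor is not a relabelling.

**Step 1: an analytic family of competitors.** The pairs $(\eta,\tilde\eta)$ that are not relabellings of each other form an open subset of $H^2$. There, the equation $\Phi(\eta)=\Phi(\tilde\eta)$ defines an analytic set, which is a countable union of analytic submanifolds (Bierstone and Milman, 1988).

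Suppose that its projection on the first factor is not null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. Hence there are a ball $U\subset H$ and an analytic map $\eta\mapsto\tilde\eta$ on $U$ such that $\tilde\eta$ is never a relabelling of $\eta$, and

$$\sum_jy_{jt}=\sum_j\tilde y_{jt}\qquad(1\le t\le T).\tag{3}$$

From now on, all quantities are regarded as functions on $U$.

**Step 2: linearization.** Let $V$ be the $\mathbb Q$-vector space spanned by the $z_{jt}$ and the $\tilde z_{jt}$, modulo constants. For a set $S$ of days, let $A_S$ and $\tilde A_S$ be the subspaces spanned respectively by the $z_{jt}$ and by the $\tilde z_{jt}$ with $t\in S$. Put

$$B_S=A_S\cap\tilde A_S,\qquad\rho(S)=\dim A_S-\dim B_S=n|S|-\dim B_S .$$

We write $A$, $B$ and $\rho$ when $S$ contains all the days.

Let $\mathbb F=\mathbb R(y,\tilde y)$, and let $\Omega$ be its space of Kähler differentials over $\mathbb R$. Recall that $\dim_{\mathbb F}\Omega=\operatorname{td}(y,\tilde y)$, and that the linear forms on $\Omega$ are the $\mathbb R$-derivations of $\mathbb F$. Define an $\mathbb F$-linear map

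$$\mathbb F\otimes_{\mathbb Q}V\to\Omega,\qquad1\otimes z_{jt}\mapsto\frac{\mathrm dy_{jt}}{y_{jt}},\qquad1\otimes\tilde z_{jt}\mapsto\frac{\mathrm d\tilde y_{jt}}{\tilde y_{jt}}.$$

It is well defined, since a constant integer combination of the exponents gives a constant monomial. It is also onto. Let $\mathcal Z$ be its kernel. Ax's theorem gives $\operatorname{td}(z,\tilde z)+\operatorname{td}(y,\tilde y)\ge\dim V+P$, that is,

$$\dim\mathcal Z\le\operatorname{td}(z,\tilde z)-P.\tag{4}$$

Differentiating (3) shows that $\mathcal Z$ contains the $T$ vectors

$$\xi_t=\sum_jy_{jt}\otimes z_{jt}-\sum_j\tilde y_{jt}\otimes\tilde z_{jt}.$$

**Step 3: two auxiliary facts.**

*(a) Let $\mathcal N\subset\mathbb F^T$ be a subspace of dimension $\delta$ whose elements satisfy $\sum_ta_t\xi_t=0$. Let $S$ be its support, the set of days on which some element of $\mathcal N$ is nonzero. Then $\rho(S)\le|S|-\delta$.*

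Take a basis $a^{(1)},\dots,a^{(\delta)}$ of $\mathcal N$ and new indeterminates $x_1,\dots,x_\delta$. Set $\mathbb F'=\mathbb F(x_1,\dots,x_\delta)$, $a=\sum_ix_ia^{(i)}$ and $b_{jt}=a_ty_{jt}$ for $t\in S$. Then

$$\sum_{t\in S,\,j}b_{jt}\otimes z_{jt}=\sum_{t\in S,\,j}a_t\tilde y_{jt}\otimes\tilde z_{jt}\in(\mathbb F'\otimes A_S)\cap(\mathbb F'\otimes\tilde A_S)=\mathbb F'\otimes B_S .$$

The $b_{jt}$ thus satisfy $\rho(S)$ independent linear equations over $\mathbb Q$, and $\operatorname{td}(b)\le n|S|-\rho(S)$.

On the other hand, $a_t\ne0$ for $t\in S$. Hence $\mathbb R(b)$ contains the $(n-1)|S|$ ratios $y_{jt}/y_{1t}$ with $j\ge2$ and $t\in S$. These lie in $\mathbb F$ and are algebraically independent. Moreover, $\mathbb F(b)=\mathbb F'$ has transcendence degree $\delta$ over $\mathbb F$. Therefore $\operatorname{td}(b)\ge(n-1)|S|+\delta$, which proves (a).

*(b) Let $W\subset V$ be a subspace with $\mathcal Z\subset\mathbb F\otimes W$, and let $t$ be a day with $A_{\{t\}}\cap W=0$. Then $(\tilde z_{jt})_j$ is a permutation of $(z_{jt})_j$.*

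Choose a linear form $\phi:V\to\mathbb Q$ that vanishes on $W$ and satisfies $\phi(z_{jt})=j$ for all $j$. The form $1\otimes\phi$ vanishes on $\mathcal Z$. It therefore induces a derivation $\partial$ of $\mathbb F$ with $\partial y_{jt}=jy_{jt}$ and $\partial\tilde y_{it}=\phi(\tilde z_{it})\tilde y_{it}$. Separating the eigenspaces of $\partial$ in (3) gives

$$y_{jt}=\sum_{i:\ \phi(\tilde z_{it})=j}\tilde y_{it}\qquad(1\le j\le n).$$

These $n$ index sets are disjoint and nonempty, so each is a singleton. Taking real logarithms proves (b).

**Step 4: counting dimensions.** Let $\mathcal N$ be the space of all linear relations among the $\xi_t$, with dimension $\delta$ and support $S$. The functions in $B_S$ belong to both $\mathbb R(z)$ and $\mathbb R(\tilde z)$. Since $\operatorname{td}(z)=P$ and $\operatorname{td}(\tilde z)\le P$, we have $\operatorname{td}(z,\tilde z)\le2P-\operatorname{td}(B_S)$. Combining this with (4) and (a), we get

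$$T-\delta\le\dim\mathcal Z\le P-\operatorname{td}(B_S)\le P-\operatorname{td}(A_S)+\rho(S)\le P-\operatorname{td}(A_S)+|S|-\delta.\tag{5}$$

By Lemma 2(2), this implies $T\le\max(P,|S|)$. As $T>P$, the set $S$ contains every day, and all the inequalities in (5) are equalities. Thus

$$\mathcal Z=\operatorname{span}(\xi_1,\dots,\xi_T),\qquad\dim\mathcal Z=\rho,\qquad\operatorname{td}(B)=P-\rho.\tag{6}$$

Identify $A$ with $\mathbb Q^{n\times T}$, and let $B^\perp\subset\mathbb R^{n\times T}$ be the annihilator of $B$. It has dimension $\rho$. On a dense open subset of $U$, the Jacobian matrix of a basis of $B$ has rank

$$\operatorname{td}(B)=P-\dim\big(B^\perp\cap\operatorname{Im}Dz(\eta)\big).$$

By (6), $B^\perp\subset\operatorname{Im}Dz(\eta)$ on that set. If $q\in B^\perp$, its row $(q_{jt})_t$ therefore belongs to $\mathcal L_{f_j}$ for an open set of $f_j$. By Lemma 1(2), this row is constant. It follows that $\rho\le n$ and that all differences $z_{jt}-z_{jt'}$ belong to $B$. In particular,

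$$A=A_{\{t\}}+B\quad\text{for every day }t.\tag{7}$$

**Step 5: the kernel is zero.** Suppose that $\rho\ge1$. Since $T>\rho$, there is a minimal set $S$ of days such that $(\xi_t)_{t\in S}$ is linearly dependent, and $|S|\le\rho+1$. Fact (a) gives $\rho(S)\le|S|-1$. By (7), the map $A_S/B_S\to A/B$ is onto, so $\rho(S)\ge\rho$. Hence $|S|=\rho+1$ and $\rho(S)=\rho$.

By minimality, $(\xi_t)_{t\in S}$ has rank $\rho$, so it spans $\mathcal Z$. With $W=A_S+\tilde A_S$, we obtain

$$\mathcal Z\subset\mathbb F\otimes W,\qquad\dim(W/A_S)=\dim\tilde A_S-\dim B_S\le\rho .$$

The sum of the spaces $A_{\{t\}}$ is direct, so at most $\rho$ days outside $S$ satisfy $A_{\{t\}}\cap W\ne0$. As $T>P\ge2n+2>2\rho+1$, some day $t$ satisfies $A_{\{t\}}\cap W=0$. Fact (b) gives $A_{\{t\}}\subset B$. Then (7) gives $\rho=0$, a contradiction. Therefore $\mathcal Z=0$.

**Step 6: matching the labels.** Apply (b) with $W=0$. For every day $t$ there is a permutation $\sigma_t$ such that $\tilde z_{it}=z_{\sigma_t(i),t}$ on $U$. In particular, $D\tilde z$ has generic rank $P$. After shrinking $U$, the map $\eta\mapsto\tilde\eta$ is a diffeomorphism onto an open set.

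Differentiation in $\gamma_j$ shows that the vector $(\mathbf 1\{\sigma_t(i)=j\})_t$ belongs to $\mathcal L_{\tilde f_i}$ for an open set of $\tilde f_i$. By Lemma 1(2), $\sigma_t=\sigma$ does not depend on $t$. By Lemma 1(3), we have $\tilde\gamma_i=\gamma_{\sigma(i)}$ and $\tilde f_i=f_{\sigma(i)}$ for almost every $\eta\in U$. Comparing constant coefficients gives $\tilde\lambda_i=\lambda_{\sigma(i)}$, and then $\tilde s_{k(i)}=s_{k(\sigma(i))}$.

For almost every $\eta$ the $s_k$ are distinct, so $\sigma$ maps the components of each state onto those of a single state. Thus $\tilde\eta$ is a relabelling of $\eta$, contrary to Step 1. ∎

We record another consequence of Lemma 2. Taking $\log p_{km}$ and $h\lambda_{km}$ as the coordinates $\gamma_j$ and $\lambda_j$, we see that the $w_k(t)$ are sums of disjoint groups of the $y_{jt}$. They are therefore algebraically independent. A nonzero analytic function on a connected open set vanishes only on a null set, so:

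$$\text{every nonzero polynomial in }(w_k(t))_{k,t}\text{ is nonzero for almost every }\theta_Y.\tag{8}$$

#### 2.2.3 Proof of Theorem 1 and of the corollary

We first regard $w=(w_k(t))$ as a free periodic array. Let $\mathbf m(\mathbf Q,w)$ be the list of the laws of $(O_{t-K+1},\dots,O_{t+K})$ for $1\le t\le T$. The next lemma combines the rank argument of Alexandrovich et al. (2016) with the spectral method of Hsu et al. (2012), which Touron (2017) adapted to seasonal models.

**Lemma 3.** *Let $\mathbf Q$ be irreducible and invertible, and let $w_1(t),\dots,w_K(t)$ be distinct on each day.*

1. *The map $\mathbf m$ has an analytic left inverse near $(\mathbf Q,w)$.*
2. *If the entries of $\pi$ are also distinct, then $\mathbf m(\mathbf Q,w)$ determines $(\mathbf Q,w)$ among all $K$-state models, up to a single permutation of the states.*

*Proof.* Put $\boldsymbol\Delta_t=\operatorname{diag}(w_1(t),\dots,w_K(t))$. Let $F_t^l\subset\mathbb R^K$ be spanned by the functions $k\mapsto\mathbb P((O_{t+1},\dots,O_{t+l})=o\mid X_t=k)$, where $o\in\{0,1\}^l$. Then

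$$F_t^0=\mathbb R\mathbf 1,\qquad F_t^{l+1}=\mathbf Q\big(F_{t+1}^l+\boldsymbol\Delta_{t+1}F_{t+1}^l\big).$$

By the Vandermonde determinant, no proper subspace containing $\mathbf 1$ is invariant under $\boldsymbol\Delta_{t+1}$. Hence $\dim F_t^l\ge\min(l+1,K)$. The same argument applies to the reversed chain. Thus both matrices

$$\mathbf L_t(o,k)=\mathbb P\big((O_{t-K+1},\dots,O_{t-1})=o,\ X_t=k\big),$$
$$\mathbf R_t(k,o)=\mathbb P\big((O_{t+1},\dots,O_{t+K-1})=o\mid X_t=k\big)$$

have rank $K$. The following matrices are linear functions of $\mathbf m$:

$$\mathbf P_t=\mathbf L_t\mathbf R_t,\qquad\mathbf M_t=\mathbf L_t\boldsymbol\Delta_t\mathbf R_t,\qquad\mathbf N_t=\mathbf L_t\mathbf Q\mathbf R_{t+1}.$$

Fix $\mathbf U_t$ and $\mathbf V_t$ such that $\mathbf U_t\mathbf P_t\mathbf V_t$ is invertible of size $K$. In any $K$-state model for which this product is invertible, $\mathbf G_t=\mathbf U_t\mathbf L_t$ and $\mathbf R_t\mathbf V_t$ are invertible, and

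$$(\mathbf U_t\mathbf M_t\mathbf V_t)(\mathbf U_t\mathbf P_t\mathbf V_t)^{-1}=\mathbf G_t\boldsymbol\Delta_t\mathbf G_t^{-1}.$$

The eigenvalues are the $w_k(t)$. Once they are ordered, the eigenvectors and the identity $\mathbf G_t\mathbf 1=\mathbf U_t\mathbf P_t\mathbf 1$ determine $\mathbf G_t$. We then obtain

$$\mathbf R_t=\mathbf G_t^{-1}\mathbf U_t\mathbf P_t,\qquad\pi=\mathbf 1^\top\mathbf P_t\mathbf V_t(\mathbf R_t\mathbf V_t)^{-1},\qquad\mathbf Q=\mathbf G_t^{-1}\mathbf U_t\mathbf N_t\mathbf V_{t+1}(\mathbf R_{t+1}\mathbf V_{t+1})^{-1}.$$

As the eigenvalues are simple, these operations are locally analytic, which proves (1). If $\pi$ has distinct entries, the requirement that every day yield the same $\pi$ fixes all the orderings once one of them is chosen. This proves (2). ∎

By (8), the assumptions of Lemma 3(2) hold for almost every $\theta^*$. The law of $(O_t)$ then determines $\mathbf Q^*$ and each curve $w_k$. Proposition 1 with one state, applied to each curve (1), proves part 1 of Theorem 1.

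For part 2, consider the analytic map from the $2(r+d)$ emission parameters of the first state to $w_1\in\mathbb R^T$. Its rank is constant on an open set of full measure, and is at most $T<2(r+d)$. The constant rank theorem gives the required curves. ∎

For the corollary, we group the variables by complete periods, as in Touron (2017). This gives a homogeneous HMM with finite state and observation spaces, whose transition and emission probabilities are positive and continuous on the compact set $\Theta$. In such a model, the distance from the maximum likelihood estimator to the set of parameters with the true stationary law tends to zero almost surely (Douc et al., 2014, Theorem 13.14). By Theorem 1, this set consists of relabellings of $\theta^*$. ∎

#### 2.2.4 Proof of Theorem 2

For $l\in\{1,2\}$ and almost every $\theta_Y^*$, the $K^2$ vectors

$$\big(w_k^*(t)\,w_{k'}^*(t+l)\big)_{1\le t\le T},\qquad1\le k,k'\le K,\tag{9}$$

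are linearly independent. By (8), it suffices to find one array $w$ with this property.

The complete directed graph on $K$ vertices, with loops, has an Eulerian circuit with $K^2$ edges. The map $t\mapsto t+l$ has at most two cycles on the days. Along a cycle of length $L$, we can write any walk with at most $L-1$ edges. Since $T-2\ge K^2$, cutting the circuit into at most two walks gives a periodic sequence $x(t)$ in which every ordered pair occurs as $(x(t),x(t+l))$. The array $w_k(t)=\mathbf 1\{x(t)=k\}$ has the required property.

Now let $\theta$ have the same three curves as $\theta^*$. We have

$$\mu_0(t)=\sum_k\pi_kw_k(t),\qquad\mu_l(t)=\sum_{k,k'}\pi_k(\mathbf Q^l)_{kk'}\,w_k(t)\,w_{k'}(t+l)\quad(l=1,2).$$

For fixed $\mathbf Q^*$, the map $\theta_Y^*\mapsto((\log\pi_k^*p_{km}^*)_{k,\,m\ge2},h\boldsymbol\Lambda^*,\boldsymbol\beta^*)$ is a diffeomorphism from the interior of the emission parameter set onto an open subset of $H$. Proposition 1 therefore applies to $\mu_0$ for almost every $\theta_Y^*$. After relabelling, it gives

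$$\boldsymbol\Lambda=\boldsymbol\Lambda^*,\qquad\boldsymbol\beta=\boldsymbol\beta^*,\qquad\pi_kp_{km}=\pi_k^*p_{km}^*\quad(m\ge2).$$

Put $\mathbf D=\operatorname{diag}(\pi_k/\pi_k^*)$. Then $\mathbf D_{kk}\ge1-p_{k1}^*>0$ and $w_k=w_k^*/\mathbf D_{kk}$. The independence of the vectors (9) yields

$$\mathbf Q=\mathbf Q^*\mathbf D,\qquad\mathbf Q^2=(\mathbf Q^*)^2\mathbf D .$$

Hence $\mathbf Q^*\mathbf D\mathbf Q^*=(\mathbf Q^*)^2$, and $\theta$ has the form (2). If $\mathbf Q^*$ is invertible, the first equality and $\mathbf Q\mathbf 1=\mathbf Q^*\mathbf 1$ already give $\mathbf D=\mathbf I$.

Conversely, let $\mathbf D$ be as in the theorem. Multiplying $\mathbf Q^*\mathbf D\mathbf Q^*=(\mathbf Q^*)^2$ by $\mathbf 1$ on the right, by $\pi^*$ on the left, or by both, we see that $\mathbf Q^*\mathbf D$ is stochastic with stationary law $\pi^*\mathbf D$. Thus (2) defines a parameter. By induction, $\mathbf Q^l=(\mathbf Q^*)^l\mathbf D$ for all $l\ge1$.

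For $t_1<\dots<t_q$ and Borel sets $C_i\subset(0,\infty)$, put $\mathbf C_i=\operatorname{diag}(\nu_{k,t_i}(C_i))_k$. Then

$$\mathbb P(Y_{t_i}\in C_i,\ 1\le i\le q)=\pi\,\mathbf C_1\mathbf Q^{t_2-t_1}\mathbf C_2\cdots\mathbf Q^{t_q-t_{q-1}}\mathbf C_q\mathbf 1 .$$

Since $\mathbf C_i=\mathbf D^{-1}\mathbf C_i^*$, all the factors $\mathbf D$ cancel. These events are stable under intersection and generate the $\sigma$-algebra of $(Y_t)$. Hence $\theta$ and $\theta^*$ give the same law to $(Y_t)$, and in particular the same three curves. ∎

### 2.3 The cost of a small threshold

Identifiability holds for every $h>0$ and is lost at $h=0$. To measure how fast it is lost, let $I_{J,h}$ be the Fisher information matrix of $(O_1,\dots,O_{JT})$ at $\theta^*$, in the free coordinates.

**Theorem 3.** *Assume $T>4rd$ and (A1)–(A3) below. Put*

$$\kappa=1\quad\text{if }M=2,\qquad\kappa=2(M-1)\quad\text{if }M\ge3 .$$

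*There are positive constants $c_1,c_2,h_0,J_0$ such that, for $0<h\le h_0$ and $J\ge J_0$, the smallest eigenvalue of $I_{J,h}$ lies between $c_1Jh^{2\kappa}$ and $c_2Jh^{2\kappa}$.*

**(A1)** $\mathbf Q^*$ is invertible and has positive entries.

**(A2)** All the $p^*_{km}$ are positive, and $p^*_{11},\dots,p^*_{K1}$ are distinct.

**(A3)** In each state, the rates $\lambda^*_{km}$ are distinct and $s_k^*$ has degree exactly $d$.

**Comments.** These assumptions hold on a dense open set of full measure. A mixture of $r$ exponentials has $2r$ parameters, so a Taylor expansion at zero suggests the exponent $\kappa=2r-1$. For $M\ge3$ the exponent is larger by one, because a change in the seasonal amplitude can compensate for one more Taylor coefficient.

*Proof.* We drop the stars. The symbols $\asymp$ and $\gtrsim$ hide constants independent of $h$ and $J$.

**Information about $(\mathbf Q,w)$.** As $h\to0$, the array $w$ tends to $w^0_k(t)=1-p_{k1}\in(0,1)$. Let $\mathcal I_J$ be the Fisher information for the free parameter $(\mathbf Q,w)$. We claim that $v^\top\mathcal I_Jv\asymp J\|v\|^2$ for large $J$, uniformly near $(\mathbf Q,w^0)$.

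For the upper bound, $\mathcal I_J$ is at most the information of $(X_t,O_t)_{1\le t\le JT}$. The corresponding score is a sum of $JT$ bounded martingale differences.

For the lower bound, estimate $\mathbf m$ by the empirical frequencies $\hat{\mathbf m}$ of the complete windows in the record. This estimator is unbiased. Its total variance is $O(1/J)$, because the chain is uniformly geometrically ergodic. The vector $D\mathbf m\,v$ is the covariance of $\hat{\mathbf m}$ with the score in direction $v$. The Cauchy–Schwarz inequality thus gives $v^\top\mathcal I_Jv\gtrsim J\|D\mathbf m\,v\|^2$. By Lemma 3(1), $D\mathbf m$ is injective at $(\mathbf Q,w^0)$, and the claim follows by continuity.

The Jacobian matrix of $\theta\mapsto(\mathbf Q,w)$ is block diagonal, with an identity block for $\mathbf Q$ and one block per state. It remains to show that the smallest singular value of each state block is of order $h^\kappa$.

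**The block of one state.** Drop the index $k$, and write

$$u=1/s,\qquad g(x)=\sum_{m\ge2}p_me^{-\lambda_mx},\qquad w=g(hu).$$

A variation of the weights and rates corresponds, through a linear isomorphism, to an element $\dot g$ of the $2r$-dimensional space

$$\mathcal G=\operatorname{span}(e^{-\lambda_mx},\,xe^{-\lambda_mx})_{m\ge2}=\ker\mathcal D,\qquad\mathcal D=\prod_{m\ge2}\Big(\frac{\mathrm d}{\mathrm dx}+\lambda_m\Big)^2 .$$

Fix a complement $\mathcal W$ of $\mathbb R(1-s)$ in the space of elements of $\mathcal T_d$ with zero constant coefficient. Write a variation of $s$ as $\dot s=c(1-s)+v$, with $v\in\mathcal W$. Then $\dot w=\dot g(hu)-hu^2\dot s\,g'(hu)$ becomes

$$\dot w=\varphi(hu)-hu^2v\,g'(hu),\qquad\varphi=\psi-\frac ch\,x^2g',\qquad\psi=\dot g+c\,xg'\in\mathcal G.\tag{10}$$

We need two independence properties. First,

$$\mathcal D(x^2g')(0)=-2\sum_mp_m\lambda_m\prod_{m'\ne m}(\lambda_{m'}-\lambda_m)^2\ne0 .$$

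By uniqueness for the differential equation $\mathcal D\psi=0$, it follows that the Taylor coefficients $\varphi_0,\dots,\varphi_{2r}$ at zero are linear coordinates on $\mathcal G\oplus\mathbb Rx^2g'$.

Second, the linear map $(a_0,\dots,a_{2r},v)\mapsto\sum_ja_ju^j+u^2v\in\mathbb R^T$ is injective. Indeed, if the image is zero, multiplication by $s^{2r}$ gives

$$a_0s^{2r}+s^{2r-2}(a_1s+a_2+v)+\sum_{j=3}^{2r}a_js^{2r-j}=0$$

on all days. Since $T>4rd$, this is an identity of trigonometric polynomials. Comparing degrees gives in turn $a_0=0$, $a_1s+a_2+v=0$, and $a_j=0$ for $j\ge3$. The definition of $\mathcal W$ then gives $v=0$ and $a_1=a_2=0$.

Expanding (10), we get

$$\dot w=\sum_{j=0}^{2r}\varphi_jh^ju^j-hg'(0)u^2v+O\big(h^{2r+1}\|\varphi\|+h^2\|v\|\big),$$

where $g'(0)\ne0$. By the two independence properties, the remainder is $O(h)$ times the norm of the main term. Thus, for small $h$,

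$$\|\dot w\|\asymp\sum_{j=0}^{2r}h^j|\varphi_j|+h\|v\|.\tag{11}$$

If $r\ge2$, then (11) gives $\|\dot w\|\gtrsim h^{2r}(\|\dot g\|+|c|+\|v\|)$. To attain this order, take $v=0$ and $c=h$, and let $\psi\in\mathcal G$ have the same Taylor coefficients as $x^2g'$ up to order $2r-1$. This $\psi$ does not depend on $h$, and it is nonzero because $2r-1\ge2$. Then $\|\dot g\|\asymp1$ and $\|\dot w\|\asymp h^{2r}$.

If $r=1$, the coefficients $\varphi_0$ and $\varphi_1$ are those of $\psi$ and determine it, while $\varphi_2=\psi_2-cg'(0)/h$. Now (11) gives $\|\dot w\|\gtrsim h(\|\dot g\|+|c|+\|v\|)$. This order is attained by varying the rate alone. ∎

## 3 Application to the daily rainfall generator

The generator fitted by Touron (2017) has $K=4$, $M=3$, $d=2$, $T=365$ and $h=0.1$ mm. The conditions on $T$ in the three theorems read $T>8$, $T>32$ and $T>16$, so all of them hold. With these values of $M$, $d$ and $T$, Theorem 1 applies to any number of states, and Theorem 2 applies up to $K=19$.

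The curves $\mu_0$ and $\mu_1$ carry the same information as the two classical curves

$$a(t)=\mathbb P(O_{t+1}=1\mid O_t=0),\qquad b(t)=\mathbb P(O_{t+1}=1\mid O_t=1).$$

Indeed, $\mu_0$ is the unique periodic solution of $\mu_0(t+1)=a(t)+(b(t)-a(t))\mu_0(t)$, and $\mu_1=b\mu_0$. For almost every parameter, the dry-to-wet and wet-to-wet probabilities therefore determine all 44 free parameters, including those that govern the heaviest rainfalls.

**Remarks.**

- In this model, one generically cannot adjust the amounts while keeping the occurrence process fixed. This is a reason to give occurrence its own seasonal parameters, an extension that Touron (2017) also considers.
- For $M=3$, Theorem 3 shows that of order $h^{-8}$ years are needed to bring the Cramér–Rao bound down to a fixed level as $h\to0$. Estimation from occurrences alone is thus impractical when the threshold is small compared with typical amounts.
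- Exceptional parameters exist for every $T$. For example, if some $s_k$ is constant, the law of $(O_t)$ depends on the weights and rates of that state through a single number.

## 4 Conclusion and future work

A periodic scale and a fixed positive threshold together make the law of the amounts recoverable from wet and dry days. For generic parameters, the critical period is $2(M-1+d)$, whatever the number of states. For longer periods, three moment curves identify as much as the full record does. Several questions remain open.

- Theorem 1 does not decide the boundary case $T=2(M-1+d)$. This case does not arise for odd periods.
- Our proof does not describe the exceptional null set, so it cannot certify a particular fitted value.
- Proposition 1 uses the exponential form of the survival function. Gamma emissions would need a different transcendence argument.
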